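# Learning Multiobjective Programs at the Parametric Rate Without Knowing the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the parameters of a multiobjective program can be recovered from noisy efficient decisions when the distributions of the weights and of the noise are both unknown. Minimizing the distance to the efficient set does not achieve this in general. Assuming that the noise is centrally symmetric and independent of the weights, we develop an online algorithm that stores a fixed number of moments. Under an identifiability condition, its error is $\mathcal O(1/\sqrt T)$, uniformly over all such noise distributions with a given bound, however large. For unconstrained bi-objective quadratic programs, this rate is attainable for every weight density if and only if the efficient curve is not contained in a plane. For $p$ objectives, it is attained for almost every quadratic program in at least $8p$ variables, and some active constraints are allowed.

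## 1 Introduction

In this paper, we study the recovery of the parameter $\theta$ in the decision making problem
$$\min_x\ \{f_1(x,\theta),\dots,f_p(x,\theta)\}\quad\text{s.t. } x\in X(\theta)\subseteq\mathbb R^n. \tag{DMP}$$
In round $t$, a decision maker with private weights on the objectives picks an efficient solution $x_t$, and the learner sees $y_t=x_t+\epsilon_t$.

Dong, Wang and Zeng (2023) introduced online learning for this inverse multiobjective optimization problem (IMOP). They bound the regret in the squared distance to the efficient set. Their experiments examine two further goals: recovering the true parameter and recovering the distribution of weights. A regret bound implies neither. The parameter error that remains in their experiments is attributed to sampling finitely many weights, but noise can bias the loss even when all weights are used (Appendix A.2).

Such a bias could be corrected if the noise distribution were known. This is hard to expect when the noise represents bounded rationality. We therefore ask: *can the true program be learned without a model of the noise, and how fast?*

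### 1.1 Related work

With a single objective, Aswani et al. (2018) obtain consistent estimates from noisy decisions. With multiple objectives, Dong and Zeng (2018) prove risk consistency, and they prove consistency of the parameter for data without noise. Dong and Zeng (2021) make the distance loss distributionally robust, and Gebken and Peitz (2021) fit optimality conditions to the data. These works do not establish recovery of the parameter under noise of fixed size.

Our method is closest to that of Delaigle and Hall (2016) for univariate deconvolution. They observe that symmetric noise preserves the phase of the characteristic function, and they fit a discrete distribution with the observed phase and least variance. Both ideas are used here. Their analysis assumes that this principle singles out the true distribution. We prove that it does so for broad classes of efficient sets, and that it yields a parametric rate.

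Also related is the work of Gassiat et al. (2022), who allow unknown noise consisting of two independent blocks of coordinates. In that model, supports can be estimated at logarithmic rates (Capitao-Miniconi et al., 2023), and the radius of a sphere at an almost parametric rate (Capitao-Miniconi and Gassiat, 2023). González-Sanz et al. (2025) estimate the equations of an algebraic set at rate $1/\sqrt T$ under Gaussian noise with known covariance. Our noise has unknown shape, and its coordinates may be dependent.

### 1.2 Our contributions

To our knowledge, we give the first guarantee for recovering a multiobjective program under noise of unknown distribution.

- Under an additive condition on the true efficient set, the true distribution of decisions is the unique one of least variance among all explanations of the data by strongly convex programs with $p$ objectives (Theorem 3.1).
- An online algorithm attains the rate $\mathcal O(1/\sqrt T)$ and consistently estimates the distribution of weights (Theorem 3.3).
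- We verify the required conditions for quadratic programs, with a sharp classification for two objectives (Theorem 4.1) and a generic result for any number of them (Theorem 4.2).

## 2 Problem setting

### 2.1 Decision making problem with multiple objectives

Throughout, $p\ge2$, the set $X(\theta)$ is nonempty, closed and convex, and each $f_l(\cdot,\theta)$ is strongly convex on $\mathbb R^n$. Let $\mathscr W$ be the simplex of weights, of dimension $d=p-1$, and let
$$S(w,\theta)=\arg\min\{w^\top f(x,\theta):x\in X(\theta)\}.$$
The efficient set is $X_E(\theta)=S(\mathscr W,\theta)$, and it is bounded. If $\lambda$ is a common modulus of strong convexity, the solutions $x,x'$ for weights $w,w'$ satisfy
$$\lambda\|x-x'\|^2\le (w-w')^\top\big(f(x',\theta)-f(x,\theta)\big).$$
Hence $S(\cdot,\theta)$ is Lipschitz, and every efficient set has finite Hausdorff measure $\mathcal H^d$.

We write $\theta^*$ for the true parameter, $S^*=S(\cdot,\theta^*)$ and $\Gamma=X_E(\theta^*)$. The next definition is the $B_k$ property from additive combinatorics.

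**Definition 2.1.** The map $S^*$ is *Sidon of order $k$* if $\sum_{j=1}^kS^*(u_j)=\sum_{j=1}^kS^*(v_j)$ holds only when $(u_j)$ is a permutation of $(v_j)$.

Order $k$ implies every lower order, and in particular injectivity.

### 2.2 Inverse multiobjective optimization with unknown noise

We call a random vector *symmetric* if it has the same law as its negative.

**Assumption 2.1.** The observations are $y_t=S^*(w_t)+\epsilon_t$, where the pairs $(w_t,\epsilon_t)$ are i.i.d. with law $\rho\otimes\nu$. The weight distribution $\rho$ has a density on $\mathscr W$, and $\nu$ is symmetric. Neither is known. The map $S^*$ is semialgebraic.

This assumption is in force throughout. Its last part holds whenever the objectives and constraints are polynomial. Symmetry cannot be weakened to zero mean (Appendix A.2).

Let $x=S^*(u)$ with $u\sim\rho$. A bounded random vector $z$, independent of $x$, *explains the data* if $z+\epsilon'$ has the law of $y_t$ for some independent symmetric $\epsilon'$.

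**Proposition 2.1.** *If $z$ explains the data, then $x-z$ is symmetric.*

Indeed, the characteristic functions satisfy $\phi_x\phi_\epsilon=\phi_z\phi_{\epsilon'}$, and $\phi_\epsilon,\phi_{\epsilon'}$ are real and nonzero near the origin. Thus $\phi_x\overline{\phi_z}$ is real near the origin, and everywhere by analyticity.

## 3 Online learning for IMOP with unknown noise

### 3.1 Online moment updates

We look for a distribution of efficient decisions that leaves a symmetric residual. Suppose that $\|S\|\le B$, that $\|y_t\|\le R$, and that $S$ is $L$-Lipschitz in each argument. Fix a degree $N$ and $\delta\in(0,1)$, and put
$$M=2(B+R),\qquad \varepsilon_t=2\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt t .$$
In round $t$, choose weights $\bar w_1,\dots,\bar w_K$ forming an $(M\varepsilon_t/L)$-net of $\mathscr W$. With $\pi$ ranging over probability vectors and $\alpha$ over multi-indices, solve
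$$\begin{aligned}\min_{\theta\in\Theta,\ \pi}\quad&\sum_{i=1}^K\pi_i\|S(\bar w_i,\theta)\|^2\\ \text{s.t.}\quad&\Big|\sum_{i=1}^K\frac{\pi_i}t\sum_{s=1}^t\big(y_s-S(\bar w_i,\theta)\big)^\alpha\Big|\le2\varepsilon_tM^{|\alpha|}\quad\text{for all odd }|\alpha|\le N.\end{aligned}\tag{1}$$

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Receive $y_t$ and update the running averages of $y^\alpha$ for $|\alpha|\le N$.
> 2. Solve (1), and output its solution $\theta_t$ and $\rho_t=\sum_i\pi_i\delta_{\bar w_i}$. If (1) is infeasible, output any hypothesis.

**Remark 3.1.** The data enter (1) only through $\binom{n+N}{N}$ running averages. For fixed $\theta$, (1) is a linear program. It is in general nonconvex in $\theta$, and we make no claim about running time.

### 3.2 Analysis of identifiability

In the following theorem, the competing program may have any strongly convex objectives and any convex constraints. Its weight distribution is arbitrary, and the noise needs no moments.

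**Theorem 3.1.** *Let $S^*$ be Sidon of order 4. Let $z$ be independent of $x$ and take values in the efficient set of any (DMP) with $p$ objectives. If $x-z$ is symmetric, then $z$ has the law of $x+\tau$, where $\tau$ is discrete, symmetric and independent of $x$. In particular, $\mathbb E\|z\|^2\ge\mathbb E\|x\|^2$, with equality only if $z$ has the law of $x$.*

Thus a wrong program can explain the data only by placing the decisions on translated copies of the true distribution. To pass from decisions to parameters, we need some regularity.

**Assumption 3.1.** The set $\Theta$ is a compact subset of $\mathbb R^{n_\theta}$ containing $\theta^*$. The bounds $B,R,L$ of Section 3.1 hold. For almost every $w$, the map $S$ is defined and $C^1$ near $(w,\theta^*)$.

Let $\mathcal T_w$ be the range of the derivative of $S^*$ at $w$. For a direction $\dot\theta$, let $V(w)=\partial_\theta S(w,\theta^*)\dot\theta$.

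**Definition 3.1.** The pair $(\theta^*,\rho)$ is *identified by exact decisions* if the following hold.

- **(E1)** If $x\in X_E(\theta)$ almost surely, then $\theta=\theta^*$.
- **(E2)** If $V(u)\in\mathcal T_u$ for $\rho$-a.e. $u$, then $\dot\theta=0$.

It is *identified by symmetry* if $S^*$ is Sidon of order 2 and the following hold.

- **(S1)** Let $z=S(v,\theta)$, with $v\sim\rho'$ independent of $x$. If $x-z$ is symmetric and $\mathbb E\|z\|^2\le\mathbb E\|x\|^2$, then $(\theta,\rho')=(\theta^*,\rho)$.
- **(S2)** If $V(u)+V(v)\in\mathcal T_u+\mathcal T_v$ for $\rho\otimes\rho$-a.e. $(u,v)$, then $\dot\theta=0$.

Condition (E1) is needed even without noise, and (E2) is its first-order version.

**Lemma 3.2.** *Suppose Assumption 3.1 holds and $S^*$ is Sidon of order 4. If $(\theta^*,\rho)$ is identified by exact decisions, then it is identified by symmetry.*

### 3.3 Analysis of convergence

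**Theorem 3.3.** *Suppose Assumption 3.1 holds and $(\theta^*,\rho)$ is identified by symmetry. There are constants $N_0$ and $C$, depending only on $(S,\Theta,\theta^*,\rho,B,R,L)$, with the following property. For all $N\ge N_0$, $T\ge1$ and $\delta\in(0,1)$, and every symmetric $\nu$ with $\|y_t\|\le R$, with probability at least $1-\delta$,*
$$\|\theta_T-\theta^*\|\le C\,\frac{1+\sqrt{\log(1/\delta)}}{\sqrt T}.$$
*On the same event, the Wasserstein distance between $\rho_T$ and $\rho$ tends to zero, uniformly in $\nu$, as $N\to\infty$ and $\varepsilon_T\to0$.*

The difficulty is that estimating $\rho$ is a deconvolution problem, so $\rho_T$ may converge very slowly. We avoid this error by testing the residual against odd polynomials that vanish on $\Gamma-\Gamma$. At $\theta^*$ these tests vanish for every weight distribution, while (S2) ensures that they detect a first-order change in $\theta$. All proofs are in the Appendix.

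**Remark 3.2.** No estimator has error $o(1/\sqrt T)$ uniformly near an interior point $\theta^*$ and over $\nu$, even if $\rho$ and $\nu$ are revealed. Let $\nu$ have density $\varphi^2$ with $\varphi\in C_c^1$. By convexity of the squared Hellinger distance, the laws of $y_t$ under $\theta$ and $\theta^*$ are at Hellinger distance $\mathcal O(\|\theta-\theta^*\|)$. Le Cam's two-point bound then applies.

## 4 Multiobjective quadratic programs

We now take $f_l(x)=\frac12x^\top Q_lx+c_l^\top x$. The matrices $Q_l\succ0$ and the polyhedron $X$ are known, and $\theta=c=(c_1,\dots,c_p)$ ranges over a compact set with $c^*$ in its interior.

### 4.1 Two objectives

**Theorem 4.1.** *Let $p=2$ and $X=\mathbb R^n$, and let $m\ge1$ be the dimension of the affine hull of $\Gamma$.*

**(a)** *If $m\ge3$, then $(c^*,\rho)$ is identified by symmetry for every weight density, so Theorem 3.3 applies. No other pair $(c,\rho')$ explains the data.*

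**(b)** *If $m=2$ and $\rho$ has full support, then no other pair with fully supported weights explains the data. If $\rho$ vanishes near an end of $\mathscr W$, even exact decisions do not determine $c^*$.*

**(c)** *If $m=1$, then for some fully supported weight density, a different $c$ with a fully supported weight density explains the data.*

### 4.2 Any number of objectives

**Theorem 4.2.** *Let $n\ge8p$ and let $X$ have nonempty interior. For Lebesgue-almost every $(Q_1,\dots,Q_p,c^*)$, the following hold.*

**(a)** *If no efficient solution has more than $n-8p$ active constraints, then $S^*$ is Sidon of order 4.*

**(b)** *If $x$ lies in the interior of $X$ with positive probability, then $(c^*,\rho)$ is identified by exact decisions.*

*When both hypotheses hold, Theorems 3.1 and 3.3 apply. For $X=\mathbb R^n$, both hold for every weight density.*

## 5 Conclusion and future work

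We have shown that the geometry of an efficient set can separate heterogeneous preferences from symmetric noise of any size, with no loss in the rate for the parameter.

Several questions remain. The constants $N_0$ and $C$ come from compactness and are not explicit, and we obtain no rate for $\rho_T$. The threshold $8p$ is not sharp, since three variables suffice when $p=2$. Finally, our conditions do not cover the planar and portfolio experiments of Dong et al. (2023). It would be interesting to treat efficient sets that lie on faces of low dimension.

## A Appendix

### A.1 Omitted proofs

We use the following standard facts (Bochnak et al., 1998, Chapters 2, 3 and 9).

- A semialgebraic map is $C^1$ on each piece of some finite partition of its domain into semialgebraic submanifolds.
- A semialgebraic map does not increase dimension. If its fibers have dimension at most $j$, it lowers dimension by at most $j$. A finite-to-one semialgebraic map on an open set has injective derivative almost everywhere.
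- Let $A\subseteq\mathbb R^n$ be semialgebraic of dimension $j$. Outside a subset of lower dimension, the gradients of the polynomials vanishing on $A$ span a space of dimension $n-j$ at each point of $A$.

Two elementary observations will also recur. First, suppose $x-z$ is symmetric. By the gluing lemma, there is a copy $(x',z')$ of the independent pair $(x,z)$, on the same probability space, such that $x-z=z'-x'$. That is,
$$x+x'=z+z'. \tag{2}$$
The underlying weights can be included in this coupling. Second, considering the three pairs among three independent weights shows that, for any measurable $\Delta$,
$$\Delta(u)+\Delta(v)=0\quad\rho\otimes\rho\text{-a.e.}\quad\Longrightarrow\quad\Delta=0\quad\rho\text{-a.e.} \tag{3}$$

#### A.1.1 Proof of Theorem 3.1

Call a subset of $\mathbb R^n$ *null* if its $\mathcal H^d$ measure is zero.

**Lemma A.1.** *Let $S^*$ be Sidon of order 4, and let $e\neq0$.*

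1. *The set $\Gamma\cap(\Gamma+e)$ has at most one point.*
2. *The set $(\Gamma+\Gamma)\cap(\Gamma+\Gamma+e)$ is covered by two translates of $\Gamma$.*
3. *There is a finite set such that $g-g'+e\notin\Gamma-\Gamma$ for all distinct $g,g'\in\Gamma$ outside it.*
4. *If $A$ is null, then $\{u: S^*(u)+S^*(v)\in A\text{ for some }v\}$ has Lebesgue measure zero.*

*Proof.* If $g+e=h$ and $g'+e=h'$ with all four points in $\Gamma$, then $g+h'=g'+h$. Since $g\neq h$, we get $g=g'$. This proves the first claim.

The next two claims are trivial unless $e=a+a'-b-b'$ with $a,a',b,b'\in\Gamma$. Fix one such representation.

If $g+g'=h+h'+e$, the multisets $\{g,g',b,b'\}$ and $\{h,h',a,a'\}$ agree. As $e\ne0$, one of $g,g'$ belongs to $\{a,a'\}$. Hence $g+g'\in(\Gamma+a)\cup(\Gamma+a')$.

If $g-g'+e=h-h'$, the multisets $\{g,h',a,a'\}$ and $\{g',h,b,b'\}$ agree. For distinct $g,g'\notin\{a,a',b,b'\}$, this forces $g=h$ and $g'=h'$, contradicting $e\neq0$.

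Finally, send each point of $\Gamma+\Gamma$ to its pair of weights, ordered lexicographically. This map is semialgebraic, so it is Lipschitz on each of countably many sets covering its domain. It therefore preserves sets of $\mathcal H^d$ measure zero, which gives the last claim. ∎

Let $\mu,\mu'$ be the laws of $x,z$. Let $\Gamma'$ be the competing efficient set, so that $\mathcal H^d(\Gamma')<\infty$.

*Step 1: $\mu'$ has no atoms.* In (2), the conditional law of $x$ given $z$ is $\mu$. By Lemma A.1(4), the conditional law of $z'=x+x'-z$ gives no mass to null sets, for almost every $z$. Since $z'\sim\mu'$, the measure $\mu'$ has no atoms.

*Step 2: $\mu'$ is carried by countably many translates of $\Gamma$.* In a finite measure space, a family of sets of positive measure with pairwise null intersections is countable. By Lemma A.1(1), there is thus a countable set $E=-E$ such that $\Gamma'\cap(\Gamma+e)$ is null for all $e\notin E$. The set $\Gamma''=\Gamma'\setminus(\Gamma+E)$ then meets every translate of $\Gamma$ in a null set.

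By Lemma A.1(2), the sets
$$A_\zeta=\Gamma''\cap(\Gamma+\Gamma-\zeta),\qquad \zeta\in\mathbb R^n,$$
have pairwise null intersections. Hence all but countably many are null. As $z$ has no atoms, $A_z$ is null almost surely. Step 1 now gives
$$\mu'(\Gamma'')=\mathbb P(z'\in A_z)=0.$$
We may therefore write $\mu'=\sum_{e\in E}\delta_e*\mu_e$, where each $\mu_e$ is an atomless measure on $\Gamma$.

*Step 3: each $\mu_e$ is a multiple of $\mu$.* Let $D(g,g')=g-g'$. Since $z-x$ and $x-z$ have the same law,
$$\sum_{e\in E}\delta_e*D_\#(\mu_e\otimes\mu)=\sum_{e\in E}\delta_e*D_\#(\mu\otimes\mu_{-e}).$$
By Lemma A.1(3), only the terms indexed by $e$ give mass to $e+\Gamma-\Gamma$. So the two sums agree term by term.

The map $D$ is injective off the diagonal of $\Gamma\times\Gamma$, and the diagonal has no mass. Hence $\mu_e\otimes\mu=\mu\otimes\mu_{-e}$. Taking marginals gives $\mu_e=\mu_{-e}=q_e\mu$ for a constant $q_e$.

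Thus $z$ has the law of $x+\tau$, where $\mathbb P(\tau=e)=q_e$. The vector $\tau$ is bounded and symmetric, so $\mathbb E\|z\|^2=\mathbb E\|x\|^2+\mathbb E\|\tau\|^2$. ∎

#### A.1.2 Proof of Lemma 3.2

Under the hypothesis of (S1), Theorem 3.1 shows that $z$ has the law of $x$. Then (E1) gives $\theta=\theta^*$, and injectivity of $S^*$ gives $\rho'=\rho$.

For (S2), note that $(u_1,\dots,u_4)\mapsto\sum_jS^*(u_j)$ is finite-to-one. Hence the spaces $\mathcal T_{u_1},\dots,\mathcal T_{u_4}$ are linearly independent almost everywhere. Write, uniquely,
$$V(u)+V(v)=a(u,v)+a(v,u),\qquad a(u,v)\in\mathcal T_u.$$
Take the alternating sum of this identity over $(u,v),(v,u'),(u',v'),(v',u)$. The left side cancels, and the component in $\mathcal T_u$ gives $a(u,v)=a(u,v')$. So $a(u,v)=a(u)$ almost everywhere. Applying (3) to $V-a$ yields $V(u)\in\mathcal T_u$, and (E2) gives $\dot\theta=0$. ∎

#### A.1.3 Proof of Theorem 3.3

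*Step 1: concentration.* Write $\varepsilon=\varepsilon_T$. For $\|y\|\le R$, the sequence $\Psi(y)=(y^\alpha/(2R)^{|\alpha|})_\alpha$ has squared $\ell^2$ norm at most $4/3$. The distance between its empirical mean and its expectation has mean at most $\sqrt{4/(3T)}$. By McDiarmid's inequality, this distance is at most $\varepsilon$ with probability at least $1-\delta$.

We work on this event. Binomial expansion gives
$$\Big|\frac1T\sum_{t=1}^T(y_t-\zeta)^\alpha-\mathbb E(y-\zeta)^\alpha\Big|\le\varepsilon M^{|\alpha|}\qquad\text{for all }\alpha\text{ and }\|\zeta\|\le B. \tag{4}$$

*Step 2: the noise drops out.* Let $\tilde x$ be an independent copy of $x$. The odd moments of $y-\tilde x$ vanish. Rounding the weight of $\tilde x$ to the net moves $\tilde x$ by at most $M\varepsilon$. This changes the moment of index $\alpha$ by at most $|\alpha|(M/2)^{|\alpha|-1}M\varepsilon\le\varepsilon M^{|\alpha|}$. By (4), $\theta^*$ and the rounded weight distribution are feasible in (1).

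Now fix the output, and let $z=S(v,\theta_T)$ with $v\sim\rho_T$ independent of a fresh observation $y=x+\epsilon$. Optimality and (4) give
$$\mathbb E\|z\|^2\le\mathbb E\|x\|^2+2BM\varepsilon,\qquad|\mathbb E(y-z)^\alpha|\le3\varepsilon M^{|\alpha|} \tag{5}$$
for odd $|\alpha|\le N$. By symmetry of the noise,
$$\mathbb E(y-z)^\alpha=\sum_{\beta\le\alpha,\ |\beta|\text{ odd}}\binom\alpha\beta\,\mathbb E(x-z)^\beta\;\mathbb E\epsilon^{\alpha-\beta}.$$
Since $\|\epsilon\|\le B+R$, induction on $|\alpha|$ gives
$$|\mathbb E(x-z)^\alpha|\le C_\alpha\varepsilon\qquad\text{for odd }|\alpha|\le N, \tag{6}$$
where $C_\alpha$ depends only on $\alpha$ and $M$.

*Step 3: consistency.* Take any sequence of outputs $(\theta^j,\rho^j)$ on the event of Step 1, with degrees $N^j\to\infty$ and tolerances $\varepsilon^j\to0$. The noise distribution may vary with $j$.

By compactness, every subsequence has a limit point $(\theta,\rho')$. For this limit, (6) shows that all odd moments of the bounded vector $x-z$ vanish, so it is symmetric. By (5) and (S1), the limit is $(\theta^*,\rho)$. This proves the claim about $\rho_T$.

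*Step 4: linearization.* Suppose the rate fails for all $N_0$ and $C$. Then there is a sequence of outputs on the event of Step 1 with $N^j\ge j$ and
$$r_j:=\|\theta^j-\theta^*\|>j\varepsilon^j.$$
As $\Theta$ is bounded, $\varepsilon^j\to0$ and Step 3 applies. Pass to a subsequence along which $(\theta^j-\theta^*)/r_j$ tends to a unit vector $\dot\theta$.

By Skorokhod's theorem, choose $v^j\sim\rho^j$ converging almost surely to $v\sim\rho$, all independent of $u$. The quotients $(S(v^j,\theta^j)-S^*(v^j))/r_j$ are bounded by $L$. By Assumption 3.1, they converge almost surely to $V(v)$.

Let $I$ be the ideal of polynomials vanishing on $\Gamma-\Gamma$, and put $D=S^*(u)-S^*(v)$. For odd $g\in I$ we have $g(S^*(u)-S^*(v^j))=0$. Therefore (6), Taylor's formula and dominated convergence give
$$0=\lim_{j\to\infty}\frac1{r_j}\,\mathbb E\,g\big(S^*(u)-S(v^j,\theta^j)\big)=-\mathbb E\big[\nabla g(D)^\top V(v)\big].$$
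As $\nabla g$ is even, exchanging $u$ and $v$ and adding gives
$$\mathbb E\big[\nabla g(D)^\top(V(u)+V(v))\big]=0. \tag{7}$$
For even $g$, (7) holds because the same exchange reverses the sign of the integrand. Since $I$ contains the even and odd parts of its elements, (7) holds for every $g\in I$.

*Step 5: localization.* Replace $g$ in (7) by $qg$, where $q$ is any polynomial. Since $g(D)=0$,
$$\mathbb E\big[q(D)\,\nabla g(D)^\top(V(u)+V(v))\big]=0.$$
By the Sidon property of order 2, the bounded vector $D$ determines $(u,v)$ almost surely. Polynomials in $D$ are therefore dense in $L^2(\rho\otimes\rho)$. Hence $\nabla g(D)^\top(V(u)+V(v))=0$ almost surely. This holds simultaneously for all $g\in I$, because $I$ is finitely generated.

The map $(u,v)\mapsto D$ is semialgebraic and injective off the diagonal. So $\Gamma-\Gamma$ has dimension $2d$, and $D$ almost surely avoids any given semialgebraic subset of lower dimension. Thus the common kernel of the $\nabla g(D)^\top$ has dimension $2d$ almost surely. It contains $\mathcal T_u+\mathcal T_v$, which also has dimension $2d$ almost surely, so the two spaces agree.

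We conclude that $V(u)+V(v)\in\mathcal T_u+\mathcal T_v$. By (S2), $\dot\theta=0$, a contradiction. ∎

#### A.1.4 Proof of Theorem 4.1

The matrix $H=Q_1^{-1}Q_2$ is diagonalizable. Let $h_i>0$ be its distinct eigenvalues. Put $a_l=-Q_l^{-1}c_l$, and decompose $H(a_2-a_1)=\sum_ib_i$ along the eigenspaces. Representing a weight by $s=w^1/w^2\in[0,\infty]$, we have
$$S(s,c)=a_1+\sum_i\frac{b_i}{s+h_i}.$$
The map $c\mapsto(a_1,(b_i))$ is a linear bijection, and $m$ is the number of nonzero $b_i^*$. The formula also gives the regularity required in Assumption 3.1.

Suppose $m\ge2$, and select $\min(m,3)$ indices with $b_i^*\ne0$. For each, choose a linear functional $\ell_i$ that vanishes on the other eigenspaces and has $\ell_i(b_i^*)=1$. The projection $x\mapsto(\ell_i(x-a_1^*))_i$ sends $S^*(s)$ and $S(s,c)$ to
$$\gamma(s)=\Big(\frac1{s+h_i}\Big)_i\qquad\text{and}\qquad e+r\circ\gamma(s),$$
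respectively. Here $e,r$ are vectors depending on $c$, and $\circ$ is the coordinatewise product.

Any two coordinates of $\gamma$ trace the graph of a strictly convex or strictly concave function. Hence each such pair of coordinates is Sidon of order 2, and so is $S^*$.

If $S^*(u)-S(v,c)$ is symmetric for $(u,v)\sim\rho\otimes\rho'$, then (2) gives
$$\gamma(u)+\gamma(u')=2e+r\circ\big(\gamma(v)+\gamma(v')\big). \tag{8}$$
*To prove $(c,\rho')=(c^*,\rho)$, it suffices to show that $e=0$ and $r=\mathbf 1$.* Indeed, $u\ne v$ almost surely, so (8) then gives $v'=u$ and $u'=v$. Thus $\rho'=\rho$. Applying (2) and (3) to $\Delta=S(\cdot,c)-S^*$ gives $c=c^*$.

**Part (a).** For $i\ne j$ let $A_{ij}=1/(h_i-h_j)$. Let $A_{ii}=0$ and $o_i=\sum_jA_{ij}$, and define
$$F(\zeta)=\det(\operatorname{diag}\zeta-A)=\zeta_1\zeta_2\zeta_3+A_{23}^2\zeta_1+A_{13}^2\zeta_2+A_{12}^2\zeta_3.$$
We claim that $F$ vanishes on $\Sigma=\{\gamma(u)+\gamma(u')-o:u,u'\in[0,\infty]\}$. For finite $u,u'$, expand
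$$\frac{(h+u)(h+u')}{\prod_j(h-h_j)}=\sum_j\frac{q_j}{h-h_j},\qquad q_j\neq0.$$
Multiply by $h-h_i$ and take the logarithmic derivative at $h_i$. This gives
$$\big(\gamma_i(u)+\gamma_i(u')-o_i\big)q_i=(Aq)_i,$$
so the determinant vanishes. Infinite values follow by continuity.

The polynomial $F$ is irreducible over $\mathbb C$, since it has degree one in $\zeta_3$ with coprime coefficients. As $\Sigma$ has dimension two, every polynomial of degree at most three that vanishes on $\Sigma$ is a constant multiple of $F$.

*Proof of (S1).* Given $v$, the weight $u$ has no atoms. By (8), the pair $(v,v')$ determines $u$ up to two choices. Hence $v'$ has no atoms given $v$, and so $\rho'$ has no atoms. A rational function vanishing almost surely at $(v,v')$ must therefore vanish identically.

Put $t=2e+r\circ o-o$. By (8), $F(t+r\circ\zeta)$ vanishes on $\Sigma$, so it equals $\kappa F(\zeta)$ for a constant $\kappa$. Comparing coefficients gives, for $\{i,j,k\}=\{1,2,3\}$,
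$$\kappa=r_1r_2r_3,\qquad t_kr_ir_j=0,\qquad r_k(t_it_j+A_{ij}^2)=\kappa A_{ij}^2.$$

At least two entries of $r$ are nonzero. Otherwise two coordinates of $\gamma(u)+\gamma(u')$ would be constant, and $u$ would take at most two values. Say $r_1r_2\ne0$. Then $t_3=0$, so $\kappa=r_1\ne0$ and $r_3\neq0$. It follows that $t=0$ and $r_1=r_2=r_3=\kappa=\kappa^3$.

If $r=-\mathbf 1$, then $e=o$, and (8) reads
$$\gamma(u)+\gamma(u')+\gamma(v)+\gamma(v')=2o.$$
This is impossible, since $\gamma\ge0$ while $o_i<0$ for the smallest of the three $h_i$. Hence $r=\mathbf 1$ and $e=0$.

We did not use the second-moment condition. By Proposition 2.1, no other pair explains the data.

*Proof of (S2).* By linearity in $c$, we have $V=S(\cdot,\dot\theta)$. Its image under $(\ell_i)_i$ has the form $e+r\circ\gamma$. Put $t=2e+r\circ o$.

The hypothesis of (S2) and analyticity imply that $\nabla F(\zeta)^\top(t+r\circ\zeta)$ vanishes on $\Sigma$. So it equals $\kappa F(\zeta)$ for a constant $\kappa$. The cubic, quadratic and linear coefficients give $\kappa=r_1+r_2+r_3$, $t=0$ and $r_k=\kappa$. Hence $r=0$ and $e=0$.

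The tangents of $\gamma$ at distinct points are independent, so $(\ell_i)_i$ is injective on $\mathcal T_u+\mathcal T_v$. Thus $V(u)+V(v)=0$ almost everywhere, and (3) gives $\dot\theta=0$.

**Part (b).** Let $P$ be the convex hull of the planar arc $\gamma$, and let $P'=e+r\circ P$. With full supports, symmetry of $x-z$ implies that $P-P'$ is symmetric about the origin.

The set $P$ has exactly one edge. It is the chord with vector $\gamma(0)$, and we denote its outer normal by $\xi$. Lengths of faces add under Minkowski sums. Hence the face of $P'$ in direction $\xi$ is longer than its face in direction $-\xi$ by exactly $\|\gamma(0)\|$.

Consequently $P'$ is two-dimensional, and its only edge has outer normal $\xi$ and vector $r\circ\gamma(0)=\pm\gamma(0)$. This gives $r=\pm\mathbf 1$, and the outer normal forces $r=\mathbf 1$. Symmetry of $P-P-e$ then gives $e=0$.

For the second claim, put $\sigma=(s+h_2)/(s+h_1)$. Then $S^*=a_0+\sigma\beta_1+\sigma^{-1}\beta_2$, with each $\beta_i$ a nonzero multiple of $b_i^*$. For $\eta\neq1$, replacing $(\beta_1,\beta_2)$ by $(\eta\beta_1,\eta^{-1}\beta_2)$ defines a different $c$. Its solution at $\sigma/\eta$ equals the true solution at $\sigma$. If $\rho$ vanishes near one end, $\sigma/\eta$ remains admissible for all $\eta$ close to 1 on the appropriate side. The two programs then produce the same exact decisions.

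**Part (c).** Here $\Gamma$ is a segment, and every subsegment is the efficient set for some $c$. Let $z$ be uniform on a slightly shorter concentric subsegment. Let $\tau$ be independent and uniform on the centered parallel segment for which $z+\tau$ has support $\Gamma$. Choose $\rho$ so that $x$ has the law of $z+\tau$. Then $z$ explains the data with noise $\tau+\epsilon$. ∎

#### A.1.5 Proof of Theorem 4.2

The solution map is semialgebraic in $(w,Q,c)$, so it is $C^1$ outside a closed set of measure zero. It is Lipschitz in $(w,c)$ on compact sets. By Fubini's theorem, it has the regularity required in Assumption 3.1 for almost every $(Q,c^*)$.

**Part (a).** Suppose the Sidon property fails. After cancelling common weights, we obtain at most eight distinct weights whose solutions are affinely dependent. Take a minimal dependent subfamily, with weights $w_1,\dots,w_k$ and solutions $x_1,\dots,x_k$, where $2\le k\le8$. There are vectors $\eta_j$ in the normal cone of $X$ at $x_j$ such that
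$$\sum_{l=1}^pw_j^l(Q_lx_j+c_l)+\eta_j=0,\qquad j=1,\dots,k. \tag{9}$$

We bound the dimension of the semialgebraic set of such configurations $(w_j,x_j,\eta_j)_j$, without imposing (9).

- The weights contribute $k(p-1)$.
- Each pair $(x_j,\eta_j)$ with $j<k$ lies in the product of a face and its normal cone, and contributes $n$.
- The point $x_k$ lies in the affine hull of the others, and contributes at most $k-2$.
- The vector $\eta_k$ contributes at most $n-8p$, by the bound on active constraints.

The total is at most $kn+(k-8)p-2<kn$. It therefore suffices to show that, for each configuration, the $kn$ affine equations (9) in $(Q,c)$ have independent linear parts. The exceptional $(Q,c)$ will then form a semialgebraic set of positive codimension.

A dependence among these equations consists of vectors $\zeta_1,\dots,\zeta_k$ such that
$$\sum_j\varphi(w_j)\,\zeta_j^\top\nabla q(x_j)=0$$
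for every linear functional $\varphi$ on $\mathbb R^p$ and every quadratic polynomial $q$.

Fix $i\ne i'$. Distinct points of $\mathscr W$ are linearly independent, so we may choose $\varphi(w_i)=1$ and $\varphi(w_{i'})=0$. Let $\mathcal L_{ii'}$ be the space of affine functions vanishing at all $x_j$ with $j\ne i,i'$. Taking $q=\ell^2/2$ gives
$$\ell(x_i)\,\zeta_i^\top\nabla\ell=0\qquad\text{for all }\ell\in\mathcal L_{ii'}.$$
By minimality, $\ell(x_i)$ is not identically zero on $\mathcal L_{ii'}$. Hence $\zeta_i^\top\nabla\ell=0$ on this whole space.

The value vectors $(\ell(x_j))_j$ of affine functions form a hyperplane in $\mathbb R^k$ whose normal has no zero entry. This hyperplane is spanned by its vectors supported on the pairs $\{i,i'\}$ with $i'\neq i$. Each $\mathcal L_{ii'}$ also contains every affine function vanishing at all $k$ points. So the spaces $\mathcal L_{ii'}$ with $i'\ne i$ span all affine functions, and $\zeta_i=0$.

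**Part (b).** We first show that two properties hold for almost every $(Q,c^*)$.

- **(G1)** No nonzero polynomial of degree less than $p$ vanishes on the unconstrained efficient set.
- **(G2)** No nonzero vector $e$ satisfies $e\wedge Q_1x\wedge\dots\wedge Q_px=0$ for all $x$.

After clearing denominators, each property says that a matrix with entries polynomial in $(Q,c^*)$ has full column rank. It thus suffices to give one example. Take $c_l^*=-\mathbf 1$ and $Q_l=\operatorname{diag}(q_{1l},\dots,q_{nl})$ with generic positive entries. The solution has coordinates $x_i=1/m_i(w)$, where $m_i(w)=\sum_lq_{il}w^l$.

For (G1), suppose a nonzero polynomial $P$ of degree $j\le d$ vanishes at these points. The identity extends to the hyperplane $\mathbf 1^\top w=1$, away from the poles. Choose a set $J$ of $d$ indices containing the variables of some monomial of degree $j$ in $P$.

The functions $(m_i)_{i\in J}$ are affine coordinates on the hyperplane, and the other $m_i$ are nonzero at their common zero. We may therefore set $x_J=s\zeta$ for a generic $\zeta\in\mathbb R^d$ and let $s\to\infty$, while the other coordinates stay bounded. Then $s^{-j}P$ has a nonzero limit, a contradiction.

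For (G2), the coordinate of the exterior product indexed by a set $J$ of size $p+1$ is
$$\sum_{i\in J}\pm\, e_i\det(q_{jl})_{j\in J\setminus\{i\},\,l\le p}\prod_{j\in J\setminus\{i\}}x_j.$$
The monomials are distinct and the determinants are nonzero. So all these coordinates vanish identically only if $e=0$.

Now put $\omega_c(x)=\bigwedge_{l=1}^p(Q_lx+c_l)$. It vanishes at every efficient solution for $c$ in the interior of $X$. Near such a solution, $S$ agrees with the unconstrained solution map, which is analytic.

Under the hypothesis of (E1), $\omega_c-\omega_{c^*}$ vanishes at the unconstrained solutions for a set of weights of positive measure, and hence for all weights. It has degree less than $p$, so it is zero by (G1). Since $(Q_lx+c_l)\wedge\omega_c=0$ for every $c$, we obtain $(c_l-c_l^*)\wedge\omega_{c^*}=0$. Its part of top degree and (G2) give $c_l=c_l^*$.

For (E2), let $\dot\omega$ be the derivative of $\omega_c$ at $c^*$ in the direction $\dot c=\dot\theta$. At interior solutions, differentiate the identity $\omega_c(S(w,c))=0$. Differentiation in $w$ shows that $\partial_x\omega_{c^*}$ annihilates $\mathcal T_w$. Differentiation in $c$ then gives $\dot\omega(S^*(w))=0$ whenever $V(w)\in\mathcal T_w$. As before, (G1) yields $\dot\omega=0$.

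Finally, differentiating $(Q_lx+c_l)\wedge\omega_c=0$ gives $\dot c_l\wedge\omega_{c^*}=0$. By (G2), $\dot c=0$. The last assertion of the theorem follows from Lemma 3.2. ∎

### A.2 Omitted examples

**The distance loss can prefer a wrong parameter.** Consider an unconstrained quadratic program, for which $S(w,2c^*)=2S(w,c^*)$. Let $A$ be either $\Gamma$ or the set of solutions for finitely many sampled weights, and assume it has at least two points. Let the noise be $\sigma\epsilon_0$, with $\epsilon_0$ uniform on $[-1,1]^n$. For $j\in\{1,2\}$, as $\sigma\to\infty$,
$$\mathbb E\min_{a\in jA}\|y-a\|^2=\mathbb E\|y\|^2-2j\sigma\,\mathbb E\max_{a\in A}\epsilon_0^\top a+\mathcal O(1).$$
The expected maximum is positive. For large $\sigma$, the parameter $2c^*$ therefore has smaller expected loss than $c^*$. This applies to both the ideal and the surrogate loss of Dong et al. (2023).

**Zero mean is not enough.** Let $x_1,x_2$ be independent efficient decisions of any two programs, translated to have mean zero. In $y=x_1+x_2$, either term can be regarded as the decision and the other as bounded noise of mean zero.
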